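\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\PF}{\mathrm{PF}}
\newcommand{\CMP}{\mathrm{CMP}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Does Markovian Projection Reduce the Variance of a Particle Filter?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

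\begin{abstract}
The conditional Markovian projection (CMP) filter for stochastic reaction networks runs a particle filter, uses the particles to estimate the propensities of a reduced network, and solves the reduced filtering equation. It was proposed, on numerical evidence, as a variance reduction technique. We determine how its error compares with that of the particle filter it is built on. For every network with finitely many retained states and bounded observed propensities, the two asymptotic standard deviations differ, in mean square over the observations, by a polynomial quantity that does not involve the eliminated species. The projection therefore cannot remove an exponentially large variance. A companion bound holds for every number of particles. The projection can also increase the variance. Without observations the worst factor is exactly $4$, and with constant weights and $n$ resampling steps it lies between $n+2$ and $n+5$. For the stationary mean of a gene product with Fano factor $F$, the variance ratio lies between the sharp bounds $2(F-1)/(F+1)$ and $2(F-1)/F$, whatever the upstream network. For stationary monomolecular networks we diagonalize the variance exactly. There the projection always helps if molecules cannot return to the retained species, but its gain for a tail probability is only linear in the level.
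\end{abstract}

\section{Introduction}

This paper compares two estimators for the marginal filtering problem in stochastic reaction networks (SRNs). The first is the weighted histogram of a particle filter (PF) \cite{RY}. The second is the conditional Markovian projection (CMP) filter of Ben Hammouda, Chupin, M\"unker and Tempone \cite{BCMT}, which post-processes the same particles by solving a low-dimensional filtering equation. We ask how much this step can gain, and how much it can lose.

Markovian projection goes back to Gy\"ongy \cite{Gy} and was developed for SRNs in \cite{BBTW,OSG}. In \cite{BCMT} it is shown to preserve the marginal filter when the projected propensities are conditioned on the observations. That paper also derives the rate $M^{-1/2}$ in the number $M$ of particles from an assumed uniform rate for the propensities. Its authors expect the constant to be smaller than for the PF, and they support this with an experiment on a tail probability. Reduced density equations with Monte Carlo closures are used for the same purpose in continuous state spaces \cite{BV,ZMMCA}. We know of no theorem comparing the two constants.

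Our starting point is that the CMP filter is asymptotically a PF with a martingale control variate. Such control variates are classical \cite{HG} and have been used for SRNs \cite{BBW}. The closest earlier results concern the Aalen--Johansen estimator, which solves a forward equation with rates estimated from transition \emph{counts}. Without censoring it equals the empirical distribution \cite[Section IV.4.1.4]{ABGK}, and it is consistent for non-Markov processes \cite{DS}. Mao \cite{Mao} recently wrote it as a weighted estimator augmented by a working Markov prediction, and compared it with the efficient estimator. The CMP filter uses \emph{propensities} instead of counts, so it differs from the histogram even without weights. For processes that are Markov, plug-in and Monte Carlo estimators are compared in \cite{CR}. We also use the standard approach to central limit theorems for PFs \cite{Ch,DM}, and the product models commonly used to exhibit their curse of dimensionality \cite{SBBA,RvH}.

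The contributions are as follows.
\begin{enumerate}
\item We identify the joint Gaussian limit of the two estimators (Theorem~\ref{th:clt}).
\item We bound the effect of the projection independently of the eliminated species, both asymptotically (Theorem~\ref{th:gain}) and for finite $M$ (Theorem~\ref{th:finite}). The CMP filter thus inherits the curse of dimensionality of the PF.
\item We show that the projection can increase the variance, and we find the worst case for constant weights (Theorem~\ref{th:loss}).
\item For gene expression we show that the projection helps when the Fano factor is below $2$ and hurts when it is above $3$. Both thresholds are sharp (Theorem~\ref{th:fano}).
\item For monomolecular networks we compute the variance for every test function, and the gain in the tail (Theorem~\ref{th:mono}).
\end{enumerate}

The rest of the introduction defines the two filters. Section~\ref{sec:cv} gives the limit theorem, Section~\ref{sec:comp} the general comparison, and Section~\ref{sec:ex} the two classes of examples. The longer proofs are in the appendices.

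\subsection{Filtering Problem}

An SRN is a Markov jump process $(X,Y)$ on a countable set, in which reaction $j$ fires at rate $a_j(x,y)$ and adds $\nu_j$ to the hidden state $x$. The reactions that change the observed state $y$ form the set $\cO$, and the others form $\cU$. Fix an observed path $y$ with jump times $0<t_1<\dots<t_n<T$, and put $t_0=0$, $t_{n+1}=T$. Let $\cO_k$ be the set of reactions compatible with the jump at $t_k$. At time $t$ we write $a_j(x)$ for $a_j(x,y(t-))$.

Let $\pi_t$ be the conditional law of $X(t)$ given the observations up to $t$. Set $\lambda_t=\pi_t(\sum_{j\in\cO}a_j)$, $c_k=\pi_{t_k-}(\sum_{j\in\cO_k}a_j)$ and $\Delta_jg=g(\cdot+\nu_j)-g$, and define
\begin{equation}\label{eq:AB}
A_tg=\sum_{j\in\cU}a_j\Delta_jg+\Big(\lambda_t-\sum_{j\in\cO}a_j\Big)g,\qquad
B_kg=\frac1{c_k}\sum_{j\in\cO_k}a_j\,g(\cdot+\nu_j).
\end{equation}
The filtering equations \cite{RY,FFSP} are $\frac{\mathrm d}{\mathrm dt}\pi_t=\pi_tA_t$ between jumps and $\pi_{t_k}=\pi_{t_k-}B_k$. We write $Q_{s,t}$ for their propagator over $(s,t]$, so that $\pi_sQ_{s,t}=\pi_t$.

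\subsection{Particle Filter}

On the block $(t_k,t_{k+1}]$ a particle $(V,w)$ starts with weight $1$. Its position follows the reactions in $\cU$, and $\dot w=(\lambda_t-\sum_{j\in\cO}a_j(V))w$. If $k<n$, then at $t_{k+1}$ it draws $\ell$ uniformly from $\cO_{k+1}$, multiplies its weight by $|\cO_{k+1}|a_\ell(V)/c_{k+1}$, and moves by $\nu_\ell$. Thus
\[
\E[w_tg(V_t)\mid V_{t_k}=x]=Q_{t_k,t}g(x).
\]
The PF starts from $M$ independent draws from $\pi_0$ and resamples multinomially after each observed jump. Its normalized weighted empirical measure is $\pi^M_t$.

\subsection{Conditional Markovian Projection Filter}

Split the hidden state as $x=(x',x'')$, where $x'\in\sX'$ is retained. Let $\pi'_t$ be the marginal of $\pi_t$, and $\nu_j'$ the retained part of $\nu_j$. The states with a given $x'$ form a \emph{cell}. The projected propensities are
\[
\tilde a_j(x',t)=\pi_{t-}(a_j\mid x'),
\]
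with value $0$ on cells of probability zero. Replacing $a_j$ by $\tilde a_j$ in \eqref{eq:AB} gives operators $\tilde A_t,\tilde B_k$ on $\sX'$, with minimal propagator $\tilde Q_{s,t}$. Summing the filtering equations over $x''$ shows that $\pi'_t$ solves the projected equations. This is the filtered Markovian projection theorem of \cite{BCMT}.

The CMP filter estimates $\tilde a_j(x',t)$ by the weighted average $\hat a_j(x',t)$ of $a_j$ over the particles in the cell $x'$ at time $t-$. It solves the projected equations with these estimates on a finite set $\sW\subseteq\sX'$, starting from $\pi'_0$ and discarding the mass that leaves $\sW$. We write $\hat\rho_t$ for the exact solution and $\hat\pi_t=\hat\rho_t/\hat\rho_t(1)$ for the output. The same construction with $\tilde a_j$ in place of $\hat a_j$ gives $\rho_t^\sW$ and $\pi_t^\sW$. The scalars $\lambda_t$ and $c_k$ cancel on normalization, so neither algorithm needs them.

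We assume throughout:
\begin{itemize}
\item[(A1)] The observed propensities are bounded in $x$, all $c_k$ are positive, and the reactions in $\cU$ do not explode.
\item[(A2)] For every $j$, $\sup_t\pi_{t-}(a_j^2)<\infty$, and $\sup_t\tilde a_j(x',t)<\infty$ for each $x'$.
\end{itemize}
The estimates $\hat a_j$ are capped at a constant larger than all values of $\tilde a_j$ on $\sW$. On empty cells they may be given by any measurable rule with values between $0$ and the cap. For bounded propensities the cap is taken above the bound, so that it never acts.

\section{The CMP Filter as a Control Variate}\label{sec:cv}

For a bounded function $f$ on $\sX'$, consider the true and the projected backward solutions
\[
h_t=Q_{t,T}\big(f-\pi_T(f)\big),\qquad \tilde h_t=\tilde Q_{t,T}\big(f-\pi_T(f)\big).
\]
Both have mean zero under $\pi_t$. For a time-dependent function $g$, put $\Gamma g=\sum_{j\in\cU}a_j(\Delta_jg)^2$ and
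\begin{equation}\label{eq:norm}
\begin{split}
\|g\|^2={}&\sum_{k=0}^n\Var_{\pi_{t_k}}(g_{t_k})+\int_0^T\E\big[w_t^2\,\Gamma g_t(V_t)\big]\dd t\\
&+\sum_{k=1}^n\E\Var\big(w_{t_k}g_{t_k}(V_{t_k})\mid V_{t_k-},w_{t_k-}\big).
\end{split}
\end{equation}
Here the particle on $(t_k,t_{k+1}]$ starts with law $\pi_{t_k}$. The three terms account for sampling and resampling, for hidden reactions, and for the choice of $\ell$. We write $\langle\cdot,\cdot\rangle$ and $\Gamma(\cdot,\cdot)$ for the associated bilinear forms.

\begin{theorem}[Joint fluctuations]\label{th:clt}
For every finite $\sW$ with $\rho_T^\sW(1)>0$, the vector
\[
\sqrt M\,\big(\pi_T^M(f)-\pi_T(f),\ \hat\pi_T(f)-\pi^\sW_T(f)\big)
\]
converges in law to a centered Gaussian vector. As $\sW\uparrow\sX'$, we have $\pi_T^\sW(f)\to\pi_T(f)$, and the covariance converges to the Gram matrix of $(h,\,h-\tilde h)$. If $\sX'$ is finite and $\sW=\sX'$, these limits are equalities.
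\end{theorem}
\begin{proof}
See Appendix~\ref{app:clt}.
\end{proof}

Accordingly we set
\[
\sigma_\PF=\|h\|,\qquad \sigma_\CMP=\|h-\tilde h\|,\qquad \cR=\sigma^2_\CMP/\sigma_\PF^2 .
\]
The projection subtracts from the PF, with coefficient one, a control variate of asymptotic variance $\|\tilde h\|^2$. It helps when $\tilde h$ is close to $h$. The projection theorem matches the forward solutions and gives no such guarantee for the backward ones.

\section{Comparison with the Particle Filter}\label{sec:comp}

\subsection{How Much the Projection Can Gain}

The variance $\sigma_\PF^2$ can be exponentially large in the size of the network. The variance of the control variate is only polynomially large.

\begin{theorem}[Universal bound]\label{th:gain}
Suppose that $|\sX'|=K$, that $a_j(x,y)\le\Lambda$ for all $j\in\cO$ and all $(x,y)$, and that (A1) and (A2) hold for almost every path of $Y$. Then, with the expectation taken over the observed path,
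\[
\E\,(\sigma_\CMP-\sigma_\PF)^2\le\E\|\tilde h\|^2\le K\,\big(1+|\cO|\Lambda T\big)^2\,(\osc f)^2,
\]
where $\osc f=\max f-\min f$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gain}.
\end{proof}

No mixing or independence is assumed, and neither the eliminated species nor the hidden reaction rates appear in the bound. Outside a set of observations of probability $\delta$, the projection can halve the standard deviation only if $\sigma_\PF^2$ is already at most $4/\delta$ times the right-hand side.

When the asymptotic variance is exponentially large, the Gaussian limit may require exponentially many particles. The next result holds for every $M$ and every observed path, whether or not the PF is accurate.

\begin{theorem}[Finite number of particles]\label{th:finite}
Suppose that $\sW=\sX'$ has $K$ elements and that $|\cO_k|=1$ for all $k$. Suppose that the total propensity of the reactions that change $x'$ or $y$ is at most $\bar\Lambda$, and that the values used on empty cells obey the same bound. Put $\omega=\exp(\bar\Lambda\max_k(t_{k+1}-t_k))$. For all $M$ and all $\eta,\delta\in(0,1)$,
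\[
\Prob\left(\inf_{t,x'}\hat\pi_t(x')\ge\eta\ \text{ and }\ \max_{x'}\left|\frac{\pi_T^M(x')}{\hat\pi_T(x')}-1\right|>\delta\right)
\le\frac{180\,(1+n+\bar\Lambda T)}{\eta\,\delta}\sqrt{\frac{K\omega}{M}} .
\]
Here $\pi^M_T(x')$ is the mass of the cell $x'$, and runs in which all weights vanish are excluded from the event.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

\begin{corollary}[Curse of dimensionality]
Let $G_1,\dots,G_d\in\{0,1\}$ be independent stationary genes that switch at rate $1$. Let each produce an observed reporter $Y_i$ at rate $1+G_i$. Retain $G_1$, take $f=G_1$, and fix $T$.
\begin{itemize}
\item[(i)] There is $c>0$ such that almost surely, for all large $d$,
\[
\sigma_\PF\ge e^{cd}\quad\text{and}\quad|\sigma_\CMP/\sigma_\PF-1|\le d^2e^{-cd}.
\]
\item[(ii)] Let each empty cell be assigned the propensities of one of its states. If $M\ge d^{18}$, then $\hat\pi_T(f)-\pi^M_T(f)\to0$ in probability as $d\to\infty$.
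\end{itemize}
\end{corollary}
\begin{proof}
(i) The propagator is a tensor product of one-gene propagators $Q^{(i)}$. Hence
\[
\sigma_\PF^2\ge\pi_0(h_0^2)=\pi_0\Big(\big(Q^{(1)}_{0,T}(f-\pi_T(f))\big)^2\Big)\prod_{i=2}^d\pi_0\big((Q_{0,T}^{(i)}1)^2\big).
\]
The first factor is positive because $Q^{(1)}_{0,T}$ is invertible. The function $Q^{(i)}_{0,T}1$ is the ratio of the posterior law of $G_i(0)$ to its prior. The other factors are therefore i.i.d.\ with values in $[1,2]$. They are not almost surely $1$, since $Y_i$ is not independent of $G_i(0)$. The strong law gives the first claim. Theorem~\ref{th:gain} and the Borel--Cantelli lemma give $\|\tilde h\|\le d^2$ eventually, and hence the second.

(ii) The total observed rate lies in $[d,2d]$. With probability tending to one, $n\le3dT$ and all gaps $t_{k+1}-t_k$ lie between $d^{-3}$ and $3d^{-1}\log d$. With $\bar\Lambda=3d$ this gives $\omega\le d^9$. Between jumps $u=\hat\pi_t(x')$ satisfies $\dot u\ge1-(d+2)u$, and a jump at most halves $u$. So $u\ge d^{-3}/4$ at all times. The bound of Theorem~\ref{th:finite} is then $O(\delta^{-1}d^{17/2}M^{-1/2})$.
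\end{proof}

\subsection{How Much the Projection Can Lose}

Call the observation \emph{passive} if the observed reactions neither depend on nor change $x$, and all $|\cO_k|=1$. The hidden propensities may still depend on $y$, as for a measured input signal. Then $w\equiv1$ and $B_k$ is the identity. The forward problem, with no observed species, is passive with $n=0$, and there the PF is plain Monte Carlo.

Let $C_n$ be the supremum of $\cR$ over all passive models, all observed paths with $n$ jumps, and all bounded $f$ with $v=\Var_{\pi_T}(f)>0$.

\begin{theorem}[Worst case]\label{th:loss}
We have $C_0=4$, and $n+2\le C_n\le n+5$ for every $n\ge1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:loss}.
\end{proof}

In particular, no universal constant bounds the loss of the algorithm of \cite{BCMT}, which resamples at every observed jump.

The proof shows that $\|h\|^2$ and $\|\tilde h\|^2$ are at most $(n+1)v$ in the passive case. The variances therefore extend continuously to $f\in L^2(\pi_T')$. For unbounded $f$ we use this extension, which is the limit of the values for the bounded truncations of $f$.

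\begin{remark}
In the passive case with $n=0$ the proof gives $\|h\|^2=\|\tilde h\|^2=v$. The combination $(1-c)\pi_T^M(f)+c\hat\pi_T(f)$ has asymptotic variance $\|h-c\tilde h\|^2$. This is smallest at $c=1-\cR/2$, where it equals $\cR(1-\cR/4)v$. The CMP choice $c=1$ is optimal only when $\cR=0$.
\end{remark}

\section{Examples}\label{sec:ex}

In this section the observation is passive, the hidden propensities do not depend on $y$, and the hidden network is stationary with law $\pi$.

\subsection{Gene Expression}

Let $X''$ be any stationary upstream network that is not influenced by the retained species. The retained species is produced one molecule at a time at rate $b(X'')$, without changing $X''$, and each of its molecules decays at rate $\gamma$. Let $\mu>0$ and $v$ be its stationary mean and variance, and let $F=v/\mu$ be its Fano factor.

\begin{theorem}[Fano thresholds]\label{th:fano}
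Let $n=0$ and $f(x')=x'$. As $T\to\infty$, the ratio $\cR$ converges to $\cR_\infty=2-4\cJ/v$, where
\begin{equation}\label{eq:J}
\cJ=\min_g\sum_{x\ge0}\pi'(x)\Big[(x-g(x))^2+x\big(g(x)-g(x-1)\big)^2\Big].
\end{equation}
Moreover,
\[
2\,\frac{F-1}{F+1}\ \le\ \cR_\infty\ \le\ 2\,\frac{F-1}{F}.
\]
For every $F>1$, each bound is approached by networks whose Fano factors tend to $F$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fano}.
\end{proof}

The effect of the projection thus depends only on the stationary histogram of the retained species. It lowers the variance if $F<2$ and raises it if $F>3$.

Consider the two-stage model
\begin{equation}\label{eq:two}
\emptyset\xrightarrow{\ \alpha\ }\mathrm{mRNA}\xrightarrow{\ \delta\ }\emptyset,\qquad
\mathrm{mRNA}\xrightarrow{\ \theta\ }\mathrm{mRNA}+\mathrm{P},\qquad \mathrm P\xrightarrow{\ \gamma\ }\emptyset,
\end{equation}
with the protein retained. Here $F=1+\theta/(\gamma+\delta)$ \cite{TvO}, so the projection hurts whenever $\theta>2(\gamma+\delta)$. For short-lived mRNA with mean burst size $\beta=\theta/\delta$, the proof gives $\cR_\infty\to2\beta/(\beta+2)$. The break-even point is two proteins per transcript.

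\subsection{Monomolecular Networks and the Linear Cascade}

Consider mass action reactions $\emptyset\to S_i$, $S_i\to S_{i'}$ and $S_i\to\emptyset$, such that every molecule eventually leaves. The stationary law is a product of Poisson laws with means $\mu_i$ \cite{JH}. Retain one species $S_*$, with mean $\mu>0$ and total exit rate $\gamma$ per molecule. Let $\theta_i$ be the rate constant of $S_i\to S_*$. Let $p_i(s)$ be the probability that a molecule of type $S_i$ is of type $S_*$ after time $s$, and put
\[
q(s)=\sum_{i\ne*}\frac{\theta_i\mu_i}{\gamma\mu}\,p_i(s),\qquad
R_r=2r\gamma\int_0^Te^{-r\gamma s}p_*(s)^{r-1}q(s)\dd s .
\]
Let $\psi_r$ be the orthonormal Charlier polynomials of $\pi'=\mathrm{Poisson}(\mu)$, and let $f_r=\pi'(f\psi_r)$.

\begin{theorem}[Exact variance]\label{th:mono}
\leavevmode
\begin{itemize}
\item[(i)] If $n=0$, then $\sigma^2_\PF=\sum_{r\ge1}f_r^2$ and $\sigma_\CMP^2=\sum_{r\ge1}R_rf_r^2$.
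\item[(ii)] If a molecule that leaves $S_*$ cannot return to it, then $\cR<1$ for every observed path and every nonconstant $f\in L^2(\pi')$.
\item[(iii)] If $n=0$ and $f=1_{\{x'\ge N\}}$, then
\[
\lim_{N\to\infty}N\cR=\frac1{2\gamma^2\mu}\sum_{i\neq*}\theta_i^2\mu_i .
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mono}.
\end{proof}

Take the linear cascade of \cite{BCMT}, with conversion rate $5$ and decay rate $1$, and observe no species. For an interior species, $p_*(s)=e^{-6s}$ and $q(s)=5se^{-6s}$. Then $R_r\to5/(12r)$ as $T\to\infty$, and the tail ratio is asymptotic to $5/(12N)$. The gain does grow in the tail, as suggested in \cite{BCMT}. The relative variance is nevertheless of order $1/(N\pi'(x'\ge N))$, which is superexponential in $N$.

The experiment in \cite{BCMT} observes the last species and retains the first. The first species is exceptional because its propensities involve no other species. Without observations it has $q=0$ and $\sigma_\CMP=0$.

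\section{Conclusions}

The CMP filter avoids the exponential cost of solving the full filtering equation, but it inherits any exponential growth of the variance of the PF. When the PF works, the projection may help or hurt. With passive observations it helps in stationary feed-forward conversion networks, and it hurts in estimating the mean of a bursty gene product.

These results concern the cellwise propensity estimator of \cite{BCMT}. They do not cover regression across cells, which brings in structural information. They also do not describe tail cells that are empty at the given $M$, where the output depends on the extrapolation rule. Theorems~\ref{th:clt}, \ref{th:gain} and \ref{th:finite} allow informative observations. The sharp constants are proved for passive ones, and the exact value of $C_n$ for $n\ge1$ is left open.

\appendix

\section{Proof of Theorem~\ref{th:clt}}\label{app:clt}

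Constants $C$ do not depend on $M$ or $t$. Let $\vartheta(\mathrm dt)=\mathrm dt+\sum_{k=1}^n\delta_{t_k}(\mathrm dt)$. On the $k$th block put $\rho_t^M=Z_kM^{-1}\sum_iw^i_t\delta_{V^i_t}$, where $Z_k=\rho^M_{t_k}(1)$ and $\rho_0^M=\pi_0$. If all weights vanish, $\rho^M$ is zero from then on. By (A1), the weights and the $Z_k$ are bounded.

\emph{Step 1: linear functionals of the PF.} This step follows \cite{Ch,DM}. Given the past before the resampling at $t_k$, the particles of the next block are i.i.d., and $\rho^M_u(g)$ has mean $\rho_{t_k}^M(Q_{t_k,u}g)$. Hence $\E\rho^M_t=\pi_t$, and $\rho_t^M(g)-\pi_t(g)$ is a sum of martingale increments, one for each block. With $u=t_{k+1}\wedge t$, the $k$th increment has second moment at most $CM^{-1}\pi_u((Q_{u,t}g)^2)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:L2}
\E\big(\rho_t^M(g)-\pi_t(g)\big)^2\le C\pi_t(g^2)/M ,
\end{equation}
and likewise for left limits. By truncation, $\rho_t^M(g)\to\pi_t(g)$ in mean for every $g\in L^1(\pi_t)$.

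Let $g_T$ be bounded, and let $\phi$ satisfy $\sup_t\pi_{t-}(\phi_t^2)<\infty$. Define
\begin{align*}
\Psi^M&=(\rho_T^M-\pi_T)(g_T)+\int(\rho^M_{t-}-\pi_{t-})(\phi_t)\,\vartheta(\mathrm dt),\\
g_t&=Q_{t,T}g_T+\int_{(t,T]}Q_{t,s-}\phi_s\,\vartheta(\mathrm ds),\\
\xi_k&=w_{t_{k+1}}g_{t_{k+1}}(V_{t_{k+1}})+\int_{(t_k,t_{k+1}]}w_{s-}\phi_s(V_{s-})\,\vartheta(\mathrm ds).
\end{align*}
Then $\E[\xi_k\mid V_{t_k}]=g_{t_k}(V_{t_k})$, and telescoping gives
\[
\Psi^M=\sum_{k=0}^n\Big(\frac{Z_k}M\sum_{i=1}^M\xi_k^i-\rho^M_{t_k}(g_{t_k})\Big).
\]
Each summand is a conditionally centered average of i.i.d.\ variables, and $Z_k\to1$. Apply the law of large numbers above to $g_{t_k}$ and to $x\mapsto\E[\xi_k^21_{\{|\xi_k|\ge R\}}\mid V_{t_k}=x]$ for $R\ge0$. This gives convergence of the conditional variances and the Lindeberg condition. Conditioning block by block, $\sqrt M\Psi^M$ converges in law to $N(0,\sum_k\Var\xi_k)$. By \eqref{eq:L2}, the limiting variance is continuous in $\phi$ for the norm $\int\pi_{t-}(\phi_t^2)^{1/2}\vartheta(\mathrm dt)$.

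Suppose that a bounded function $g$ satisfies
\begin{equation}\label{eq:source}
(\partial_t+A_t)g_t=-\phi_t,\qquad g_{t_k-}=B_kg_{t_k}+\phi_{t_k}.
\end{equation}
By Dynkin's formula, $w_tg_t(V_t)+\int_{(t_k,t]}w_{s-}\phi_s(V_{s-})\vartheta(\mathrm ds)$ is a square integrable martingale on each block. So $g$ agrees $\pi_t$-almost everywhere with the function defined above. Adding the initial variance and the variances of the jumps of this martingale gives $\sum_k\Var\xi_k=\|g\|^2$. The choice $\phi=0$, $g=h$ settles the PF.

\emph{Step 2: linearization of the CMP filter.} For $t\notin\{t_k\}$ let $D_jg_t=\Delta_jg_t$ if $j\in\cU$, and $D_jg_t=-g_t$ if $j\in\cO$. Let $D_jg_{t_k}=1_{\{j\in\cO_k\}}g_{t_k}(\cdot+\nu'_j)/c_k$.

Let $\hat h$ and $h^\sW$ be the backward solutions on $\sW$ with propensities $\hat a$ and $\tilde a$. Both have terminal value $(f-\pi_T^\sW(f))/\rho_T^\sW(1)$ and are extended by zero. Both are bounded by a deterministic constant. Duhamel's formula gives, pathwise,
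\begin{equation}\label{eq:duh}
\frac{\hat\rho_T(1)}{\rho^\sW_T(1)}\big(\hat\pi_T(f)-\pi_T^\sW(f)\big)
=\sum_j\int\rho^\sW_{t-}\big((\hat a_j-\tilde a_j)D_j\hat h_t\big)\,\vartheta(\mathrm dt).
\end{equation}
On $\sW$, the measure $\pi'$ solves the equation of $\rho^\sW$ with an additional nonnegative inflow. Hence $\rho^\sW\le\pi'$.

Fix $j$, $t$ and $x'\in\sW$. Put $p=\pi'_{t-}(x')$, $p^M=\rho^M_{t-}(1_{x'})$ and $H^M=\rho^M_{t-}(1_{x'}(a_j-\tilde a_j))$. Then $\E H^M=0$. Also $p^M|\hat a_j-\tilde a_j|\le|H^M|$, even if the cell is empty or the cap acts. Therefore
\begin{equation}\label{eq:cell}
p\,|\hat a_j-\tilde a_j|\le|H^M|+C|p-p^M| .
\end{equation}
By \eqref{eq:L2}, the right side has $L^2$ norm at most $CM^{-1/2}$. Duhamel's formula with terminal value $1$ now gives $\hat\rho_T(1)\to\rho_T^\sW(1)$ in probability. Apply the formula also from time $t$ to the initial measure $\pi_t'(x')\delta_{x'}$, whose evolution is dominated by $\pi'$. This gives $\hat h_t(x')\to h_t^\sW(x')$ in probability whenever $\pi'_t(x')>0$.

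We claim that, for $\vartheta$-almost every $t$,
\begin{equation}\label{eq:rem}
\sqrt M\big[p\,(\hat a_j-\tilde a_j)D_j\hat h_t(x')-H^MD_jh_t^\sW(x')\big]\to0\quad\text{in probability.}
\end{equation}
If $p\tilde a_j=0$, both terms vanish with probability tending to one. If $p\tilde a_j>0$, then $\hat a_j-\tilde a_j=H^M/p^M$ with probability tending to one, and $p^M\to p$. In that case every cell that enters $D_j\hat h_t(x')$ has positive $\pi'_t$-mass. At $t_k$ this follows from the jump equation. At almost every other time it follows because a cell of zero mass has zero derivative, and hence zero inflow. This proves \eqref{eq:rem}.

By \eqref{eq:cell}, the expression in \eqref{eq:rem} is bounded in $L^2$ uniformly in $t$. It therefore tends to zero in $L^1(\Prob\otimes\vartheta)$. Thus \eqref{eq:duh} equals $\Psi^M+o_{\Prob}(M^{-1/2})$, with $g_T=0$ and
\[
\phi_t^\sW=\frac{\rho^\sW_{t-}}{\pi'_{t-}}\sum_j(a_j-\tilde a_j)D_jh_t^\sW .
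\]
Step 1 and the Cram\'er--Wold device give the joint Gaussian limit.

\emph{Step 3: removing the truncation.} The total inflow from outside $\sW$ is at most $C\sum_j\int\pi_{t-}(a_j1_{\{x'\notin\sW\}})\vartheta(\mathrm dt)$, which tends to zero as $\sW\uparrow\sX'$. The truncated propagators are bounded uniformly in $\sW$ and increase to $\tilde Q$. Hence $\rho^\sW\uparrow\pi'$, and $h^\sW\to\tilde h$ boundedly and pointwise. The same argument from time $s$ gives $\pi'_s\tilde Q_{s,t}=\pi'_t$. By (A2) and dominated convergence, $\phi^\sW$ converges in the norm of Step 1 to
\begin{equation}\label{eq:phi}
\phi_t=(A_t-\tilde A_t)\tilde h_t\quad(t\ne t_k),\qquad \phi_{t_k}=(B_k-\tilde B_k)\tilde h_{t_k}.
\end{equation}
The bounded function $g=h-\tilde h$ satisfies \eqref{eq:source} with this $\phi$ and $g_T=0$. The covariance follows by linearity. \qed

\section{Proof of Theorem~\ref{th:gain}}\label{app:gain}

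The first inequality is the triangle inequality for $\|\cdot\|$.

\emph{Step 1: a bound for a fixed path.} Put $b_k=|\cO_k|\Lambda/c_k$ for $k\le n$, and $b_{n+1}=1$. On the $k$th block let $\bar w_t=\exp\int_{t_k}^t\lambda_s\dd s$, and put $\kappa_k=\bar w_{t_{k+1}}b_{k+1}$. We show that
\begin{equation}\label{eq:kappa}
\|\tilde h\|^2\le\sum_{k=0}^n\kappa_k\,\pi_{t_{k+1}}(\tilde h_{t_{k+1}}^2).
\end{equation}
Since $\tilde h$ depends only on $x'$, we may exchange $a_j$ and $\tilde a_j$ under $\pi_t$. Between jumps,
\begin{equation}\label{eq:energy}
\frac{\mathrm d}{\mathrm dt}\pi_t(\tilde h_t^2)=\pi_t\big(\tilde A_t(\tilde h_t^2)-2\tilde h_t\tilde A_t\tilde h_t\big)
=\pi_t(\Gamma\tilde h_t)+\pi_t\Big(\Big(\sum_{j\in\cO}a_j-\lambda_t\Big)\tilde h_t^2\Big).
\end{equation}
Before the jump we have $w_t\le\bar w_t$. So $u(t)=\bar w_t\pi_t(\tilde h_t^2)$ satisfies
\[
\dot u\ge\bar w_t\pi_t(\Gamma\tilde h_t)\ge\E[w_t^2\,\Gamma\tilde h_t(V_t)] .
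\]
The contribution of the block to the first two terms of \eqref{eq:norm} is therefore at most $u(t_{k+1}-)$.

Let $k<n$, and write $\tau=t_{k+1}$ and $B=B_{k+1}$. The variance over $\ell$ of $|\cO_{k+1}|a_\ell\tilde h_\tau(\cdot+\nu_\ell')/c_{k+1}$ is at most $b_{k+1}B(\tilde h_\tau^2)-(B\tilde h_\tau)^2$. Since $\tilde h_{\tau-}=\pi_{\tau-}(B\tilde h_\tau\mid x')$, Jensen's inequality bounds the contribution to the third term by
\[
\bar w_\tau\big[b_{k+1}\pi_\tau(\tilde h_\tau^2)-\pi_{\tau-}(\tilde h^2_{\tau-})\big]=\kappa_k\pi_\tau(\tilde h_\tau^2)-u(\tau-).
\]
Adding these bounds proves \eqref{eq:kappa}.

\emph{Step 2: averaging over later observations.} Let $(\mathcal Y_t)$ be the filtration of $Y$. In this filtration, jumps with a given increment have intensity $\pi_{t-}(\sum a_j)$, where the sum is over the reactions with that increment. Let $\tau$ be the stopping time $t_{k+1}$. By the likelihood formula for point processes \cite{Br}, the conditional density of $Y$ on $(\tau,T]$ given $\mathcal Y_\tau$ is
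\[
P(y)=\exp\Big(-\int_\tau^T\lambda_s\dd s\Big)\prod_{\tau<t_i<T}c_i .
\]
The reference measure is Lebesgue measure on jump times and counting measure on increments.

Put $e_\tau=\tilde Q_{\tau,T}1$. Then $P(y)e_\tau(x')$ is the value of $\tilde Q_{\tau,T}1(x')$ computed with $\lambda_t$ replaced by $0$ and $c_i$ by $1$. Consider the jump process started from $(x',Y(\tau))$ in which reaction $j$ fires at rate $\tilde a_j(\cdot,t)$, evaluated on the observed path produced so far. It is well defined because $\tilde a_j(\cdot,t)$ depends only on the path before $t$. We kill it if it explodes or if the filter becomes undefined. The density of its observed path is $P(y)e_\tau(x')$, which therefore integrates to at most one. Hence
\[
\E[e_\tau(x')\mid\mathcal Y_\tau]\le1 .
\]
Moreover $|\tilde h_\tau|\le e_\tau\osc f$, and $\pi'_\tau(x')e_\tau(x')\le\pi_\tau'(e_\tau)=1$. It follows that
\begin{equation}\label{eq:K}
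\E\big[\pi_\tau(\tilde h_\tau^2)\mid\mathcal Y_\tau\big]\le(\osc f)^2\sum_{x'}\E[e_\tau(x')\mid\mathcal Y_\tau]\le K(\osc f)^2 .
\end{equation}

\emph{Step 3: averaging over the block.} The factor $\kappa_k$ is $\mathcal Y_{t_{k+1}}$-measurable. Condition on $\mathcal Y_{t_k}$, on the event $\{k\le n\}$. With probability $1/\bar w_T$ there is no further jump, and then $\kappa_k=\bar w_T$. A next jump at time $s$ with a given increment has density $c_{k+1}/\bar w_s$, and this density times $\kappa_k$ is $|\cO_{k+1}|\Lambda$. Summing over increments and integrating over $s$ gives
\[
\E[\kappa_k\mid\mathcal Y_{t_k}]\le1+|\cO|\Lambda T .
\]
Finally $\E(n+1)\le1+|\cO|\Lambda T$. Combining these two bounds with \eqref{eq:kappa} and \eqref{eq:K} completes the proof. \qed

\section{Proof of Theorem~\ref{th:finite}}\label{app:finite}

Replace $\lambda_t$ by $0$ and $c_k$ by $1$, which changes neither output. Let $\hat A_t$, $\hat B_k$ and $\hat Q_{s,t}$ be the matrices built from $\hat a$. Let $p_t$ be the row vector of cell masses of $\rho^M_t$, so that resampling preserves $p_t(1)$. For every cell, empty or not,
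\[
p_{t-}(x')\,\hat a_j(x',t)=\rho^M_{t-}(1_{x'}a_j).
\]
Hence the update at an observed jump, before resampling, is exactly $p\mapsto p\hat B_k$. Between jumps, $\mathcal M_t=p_t-p_s-\int_s^tp_u\hat A_u\dd u$ is a martingale.

Cut the blocks into at most $1+n+\bar\Lambda T$ intervals $[s,s']$ of length at most $1/\bar\Lambda$. At the ends of a block, $p$ is taken after resampling and before the next observed jump. On such an interval $\hat Q$ is substochastic, and the rows of $\hat A$ have $\ell^1$ norm at most $2\bar\Lambda$. Variation of constants gives
\[
p_{s'}-p_s\hat Q_{s,s'}=\mathcal M_{s'}+\int_s^{s'}\mathcal M_u\hat A_u\hat Q_{u,s'}\dd u .
\]
The $\ell^1$ norm of this vector is at most $3\sup_u\|\mathcal M_u\|_1$.

At time $s$ no particle has mass above $\omega p_s(1)/M$, and masses decrease within a block. A jump of $\mathcal M$ moves the mass of one particle between two cells. Hence, given the past, $\E\|\mathcal M_{s'}\|_2^2\le2\omega p_s(1)^2/M$. By Doob's inequality, the relative error $\xi=\|p_{s'}-p_s\hat Q_{s,s'}\|_1/p_s(1)$ satisfies $\E\xi\le9\sqrt{K\omega/M}$.

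The initial sampling and each resampling change $p$ by a relative $\ell^1$ error $\xi$ with $\E\xi\le\sqrt{K/M}$. Set $\xi=0$ once all weights have vanished. The sum $S$ of all these errors then satisfies
\[
\E S\le10(1+n+\bar\Lambda T)\sqrt{K\omega/M}.
\]

Suppose that $\inf\hat\pi_t(x')\ge\eta$ and $6S/\eta\le\delta/3$. We propagate the entrywise inequality $|p-\hat\rho|\le\varepsilon\hat\rho$, which holds with $\varepsilon=0$ before the initial sampling. Multiplication by a nonnegative matrix preserves it. As long as $\varepsilon\le1$, the error of one interval in the cell $x'$ is at most
\[
\xi\,p_s(1)\le2\xi\hat\rho_s(1)\le2e\,\xi\hat\rho_{s'}(1)\le(6\xi/\eta)\,\hat\rho_{s'}(x').
\]
The same bound holds for a sampling step. So each step adds at most $6\xi/\eta$ to $\varepsilon$, and $\varepsilon\le\delta/3$ at time $T$. After normalization the relative error is at most $2\varepsilon/(1-\varepsilon)\le\delta$. Markov's inequality for $S$ finishes the proof. \qed

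\section{Proof of Theorem~\ref{th:loss}}\label{app:loss}

\emph{Upper bounds.} Normalize $v=1$. For passive observations and centered $g$,
\[
\|g\|^2=\|g\|_0^2+\sum_{k=1}^n\pi_{t_k}(g_{t_k}^2),\qquad \|g\|_0^2=\pi_0(g_0^2)+\int_0^T\pi_t(\Gamma g_t)\dd t .
\]
Equation \eqref{eq:energy} becomes $\frac{\mathrm d}{\mathrm dt}\pi_t(\tilde h_t^2)=\pi_t(\Gamma\tilde h_t)$, and the same identity holds for $h$. Therefore
\[
\|h\|_0=\|\tilde h\|_0=1,\qquad \pi_t(h_t^2)\le1,\qquad\pi_t(\tilde h_t^2)\le1 .
\]
This gives $C_0\le4$. For $n\ge1$ put $s_k=\pi_{t_k}(h_{t_k}^2)^{1/2}$. Since $(1+s)^2\le1+1/n+(n+1)s^2$,
\[
\|h-\tilde h\|^2\le4+\sum_{k=1}^n(1+s_k)^2\le n+5+(n+1)\sum_{k=1}^ns_k^2\le(n+5)\|h\|^2 .
\]

\emph{Sharpness for $n=0$.} We use a walk with a hidden direction, as in the lifted chains of \cite{DHN}. One molecule moves among the types $S_i$, $i\in\mathbb Z/K\mathbb Z$, with $K\ge3$. The reactions are $S_i+E_\pm\to S_{i\pm1}+E_\pm$, with rate constant $1$, and exactly one of the catalysts $E_+,E_-$ is present. Start from the uniform law, which is stationary, and retain $i$. The projected chain steps in each direction at rate $1/2$.

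Let $\alpha=2\pi/K$, $f(i)=\cos(\alpha i)$ and $T=\pi/\sin\alpha$. Then
\[
\tilde h_0=e^{-T(1-\cos\alpha)}f,\qquad h_0=e^{-T(1-\cos\alpha)}\cos(\alpha i\pm T\sin\alpha)=-\tilde h_0 .
\]
The first term of \eqref{eq:norm} alone gives $\cR\ge4e^{-2\pi\tan(\pi/K)}$, which tends to $4$.

\emph{Lower bound for $n\ge1$.} Take the stationary model \eqref{eq:two} with $\gamma=1$ and $\alpha=\delta=2$, and observe an independent Poisson process. The mRNA count $x''$ is Poisson with mean $1$. Let $f$ be the centered protein count. Then $F=1+\theta/3$ and $v=\theta F\ge\theta^2/3$. With $s=T-t$,
\[
h_t=e^{-s}f+\theta(e^{-s}-e^{-2s})(x''-1),\qquad\text{so}\qquad \pi(h_t^2)\le9e^{-2s}v .
\]
Appendix~\ref{app:fano} shows that the spectral measure of $f$ for the projected chain has mean $1/F$. By Jensen's inequality, $\pi(\tilde h_t^2)\ge e^{-2s/F}v$. The same appendix shows that $\int_0^T\pi(\Gamma(h_t,\tilde h_t))\dd t\le2v/(F+1)$. With $L=T-t_n$ we obtain
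\[
1\le\frac{\|h\|^2}v\le1+9ne^{-2L},\qquad
\frac{\|\tilde h\|^2}v\ge1+ne^{-2T/F},\qquad
\frac{\langle h,\tilde h\rangle}v\le3(n+1)e^{-L}+\frac2{F+1}.
\]
Let $\theta\to\infty$ and then $L\to\infty$. The lower limit of $\cR$ is at least $n+2$. By continuity in $f$, bounded truncations give $C_n\ge n+2$. \qed

\section{Proof of Theorem~\ref{th:fano}}\label{app:fano}

Write $x$ for $x'$, and center $f$ as $f=x-\mu$. The projected chain has death rate $\gamma x$ and birth rate $\tilde b(x)=\pi(b\mid x)$. Stationarity gives $\pi'(x)\tilde b(x)=\gamma(x+1)\pi'(x+1)$. Given the whole upstream path, the stationary count is Poisson with mean $\int_0^\infty e^{-\gamma s}b(X''(-s))\dd s$. So $\pi'$ is a mixture of Poisson laws and has full support.

The projected semigroup $\tilde P_s$ is therefore irreducible and self-adjoint on $L^2(\pi')$, with Dirichlet form
\[
\cE(g,g)=\gamma\sum_xx\,\pi'(x)\big(g(x)-g(x-1)\big)^2 .
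\]
Its domain contains every $g\in L^2(\pi')$ for which the sum is finite. Indeed, one may truncate the values of $g$ and then its support, using $\mu<\infty$. Let $m$ be the spectral probability measure of $f$ for $-\tilde A$. Its mean is $\cE(f,f)/v=\gamma/F$, and it has no atom at zero.

\emph{The limit.} With $s=T-t$, the function $h_t$ equals $e^{-\gamma s}f$ plus a function of $x''$. Only births and deaths change $\tilde h_t=\tilde P_sf$, and they leave $x''$ fixed. Hence $\pi(\Gamma(h_t,\tilde h_t))=2e^{-\gamma s}\cE(f,\tilde P_sf)\ge0$. As $T\to\infty$,
\[
\int_0^T\pi(\Gamma(h_t,\tilde h_t))\dd t\ \uparrow\ 2v\int\frac{\zeta}{\gamma+\zeta}\,m(\mathrm d\zeta)
=2\min_g\Big\{\pi'((f-g)^2)+\frac{\cE(g,g)}\gamma\Big\}=2\cJ ,
\]
by the spectral theorem. Also $\pi(h_0\tilde h_0)\to0$, because $\tilde P_Tf\to0$ in $L^2$. Since $\|h\|^2=\|\tilde h\|^2=v$, we get $\cR\to2-4\cJ/v$.

\emph{The bounds.} The function $\zeta/(\gamma+\zeta)$ is concave, so $\cJ\le v/(F+1)$. This is the lower bound on $\cR_\infty$.

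For the upper bound, let $U$ be Poisson with mean $u$, and put $c=\E[g(U+1)-g(U)]$. The identity $\E[U\varphi(U)]=u\E\varphi(U+1)$ gives $\Cov(U,g(U))=uc$. By Cauchy--Schwarz,
\[
\E(U-g(U))^2+\E\big[U(g(U)-g(U-1))^2\big]\ge u(1-c)^2+uc^2\ge u/2 .
\]
Averaging over the mixture gives $\cJ\ge\mu/2$, that is, $\cR_\infty\le2-2/F$.

\emph{Sharpness of the lower bound.} In \eqref{eq:two} let $\delta\to\infty$ with $\theta=\beta\delta$. The mean $\mu$ is fixed and $F\to1+\beta$. The law $\pi'$ converges to the negative binomial law with this mean and Fano factor \cite{SS}. For that law $\tilde b$ is affine, so $f$ is an eigenfunction and $\cJ=v/(F+1)$. Along the sequence, the minimizers in \eqref{eq:J} satisfy $\pi'(x)(x-g(x))^2\le\mu$, so they converge pointwise along subsequences. By Fatou's lemma, $\liminf\cJ$ is at least the negative binomial value. Together with $\cJ\le v/(F+1)$, this gives $\cR_\infty\to2\beta/(\beta+2)$.

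\emph{Sharpness of the upper bound.} A frozen upstream variable with two values realizes the law $(1-\epsilon)\mathrm{Poisson}(1)+\epsilon\,\mathrm{Poisson}(N)$. Take $\epsilon=(F-1)/N^2$ and let $N\to\infty$. Then $\mu\to1$ and $v\to F$. Insert $g(x)=x-(\min(x,L)-1)/2$ in \eqref{eq:J}. The second component contributes at most $\epsilon(L^2+N)$, which tends to zero. The contribution of the first tends to $1/2$ when we then let $L\to\infty$. Hence $\cJ\to1/2$ and $\cR_\infty\to2-2/F$. \qed

\section{Proof of Theorem~\ref{th:mono}}\label{app:mono}

(i) The species are independent under $\pi$, so the projected chain has birth rate $\gamma\mu$ and death rate $\gamma x'$. We use the generating function
\[
f^z(x')=(1+z)^{x'}e^{-\mu z}=\sum_{r\ge0}z^r\sqrt{\mu^r/r!}\;\psi_r(x'),\qquad \pi'(f^zf^u)=e^{\mu zu}.
\]
Put $s=T-t$. Molecules move independently and arrivals are Poisson. Therefore
\[
Q_{t,T}f^z=\prod_i(1+zp_i(s))^{x_i}e^{-\mu_izp_i(s)},\qquad \tilde Q_{t,T}f^u=f^{ue^{-\gamma s}} .
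\]
Let $h^z$ and $\tilde h^u$ be these functions minus $1$. The source \eqref{eq:phi} for $f^u$ is
\[
\phi_t^u=ue^{-\gamma s}f^{ue^{-\gamma s}}\sum_{i\ne*}\theta_i(x_i-\mu_i).
\]
All exponential moments of $\pi$ are finite, so we may differentiate to get
\[
\frac{\mathrm d}{\mathrm dt}\pi(h_t^z\tilde h_t^u)=\pi(\Gamma(h_t^z,\tilde h_t^u))+\pi(h_t^z\phi_t^u).
\]
Integrating, and evaluating the last term by independence, gives for $n=0$
\[
\Cov(f^z,f^u)-\langle h^z,\tilde h^u\rangle=\int_0^T\gamma q(s)\,\mu zu\,e^{-\gamma s}\exp\big(\mu zu\,e^{-\gamma s}p_*(s)\big)\dd s=\sum_{r\ge1}\frac{(\mu zu)^r}{r!}\,\frac{R_r}2 .
\]
The left side is a bounded bilinear form on $L^2(\pi')$, evaluated at $(f^z,f^u)$. Comparing coefficients shows that this form is diagonal in the basis $\psi_r$, with entries $R_r/2$. Since $\sigma_\CMP^2=2v-2\langle h,\tilde h\rangle$, (i) follows.

(ii) Start a molecule at type $S_i$ with probability $\theta_i\mu_i/(\gamma\mu)$. These probabilities sum to at most one, by stationarity. Let $\tau>0$ be its hitting time of $S_*$, with $\tau=\infty$ if no molecule is started or if it never arrives. Without returns, $p_*(s)=e^{-\gamma s}$ and $q(s)=\E[e^{-\gamma(s-\tau)}1_{\{\tau\le s\}}]$. Extending the integral that defines $R_r$ to infinity gives
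\[
R_r\le\E e^{-(2r-1)\gamma\tau}\le\E e^{-\gamma\tau}<1 .
\]
This proves (ii) for $n=0$. Next, $\pi(h_t^z\tilde h_t^u)=\exp(\mu zu\,e^{-2\gamma s})-1=\pi(\tilde h_t^z\tilde h_t^u)$. So a resampling at time $t$ adds
\[
\pi(\tilde h_t^2)-2\pi(h_t\tilde h_t)=-\pi(\tilde h_t^2)\le0
\]
to $\sigma^2_\CMP-\sigma_\PF^2$. This proves (ii) for all $n$.

(iii) Substitute $s=u/r$ in $R_r$. We have $p_*(u/r)^{r-1}\to e^{-\gamma u}$, $rq(u/r)\to q'(0)u$ and $q(s)\le Cs$. By dominated convergence,
\[
rR_r\to\frac{q'(0)}{2\gamma}=\frac1{2\gamma^2\mu}\sum_{i\ne*}\theta_i^2\mu_i .
\]
Let $D$ be the random degree with $\Prob(D=r)=f_r^2/v$ for $r\ge1$, so that $\cR=\E R_D$. Here $v\sim\pi'(N)$. The polynomial $\psi_r$ is an eigenfunction of $-\tilde A$ with eigenvalue $r\gamma$. With $\cE$ as in Appendix~\ref{app:fano},
\[
\E D=\frac{\cE(f,f)}{\gamma v}=\frac{N\pi'(N)}v\sim N .
\]
Let $g=\sum_{r\ge1}f_r\psi_r/r$. Testing $-\tilde Ag=\gamma(f-\pi'(f))$ against $1_{\{\cdot\ge x\}}$ gives $x\pi'(x)(g(x)-g(x-1))=\Cov(f,1_{\{\cdot\ge x\}})$. Hence
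\[
v\,\E\frac1D=\frac{\cE(g,g)}\gamma=\sum_{x\ge1}\frac{\Cov(f,1_{\{\cdot\ge x\}})^2}{x\pi'(x)} .
\]
The term $x=N$ is $v^2/(N\pi'(N))\sim v/N$. Each covariance lies between $0$ and $\pi'(x'\ge\max(x,N))$, and $\pi'(x)/\pi'(x-1)=\mu/x$. The other terms therefore sum to $O(v/N^2)$.

Thus $\E[D/N+N/D-2]\to0$, so $D/N\to1$ in probability. Since $\E[N/D]\to1$, we also have $N/D\to1$ in $L^1$. The sequence $rR_r$ is bounded and convergent, so $N\cR=\E[(N/D)\,DR_D]$ has the stated limit. \qed

\end{document}
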